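# Quasi relative interiors beyond vector lattices: Generating cones and extreme nonsupport points

Claude

*Autonomous unpublished manuscript*

For the positive cone of a Banach lattice, the quasi relative interior of Borwein and Lewis coincides with the quasi-interior of Schaefer. We determine the real Banach spaces in which this identity holds for every closed generating cone. They are the spaces whose dual contains no basic sequence satisfying an estimate $\|\sum a_n\phi_n\|\le C\|\sum |a_n|\phi_n\|$. Every other space, and in particular every nonreflexive space and every infinite-dimensional $L^p$-space, carries a closed, normal, generating cone whose quasi relative interior meets an extreme ray. This answers a question of Glück and Weber. In separable spaces the phenomenon is typical in the sense of Baire category: it occurs at most points of most closed, normal, generating cones with empty interior. The same is true among the self-dual cones with empty interior in $\ell^2$. In every nonseparable Hilbert space we find a closed, normal, generating cone with nonempty quasi relative interior and no quasi-interior point.

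*AMS Subject Classifications:* Primary 46B40, 52A07; Secondary 46B15, 90C48, 54E52.

*Key words:* Quasi relative interior, quasi-interior point, ordered Banach space, constraint qualification, self-dual cone, copositive cone.

## 1. Introduction

The cones that occur in infinite-dimensional optimization seldom have interior points, so duality theory needs some other notion of a strictly positive vector. Let $S$ be a closed convex cone with dense span in a Banach space $X$. Write $\mathbb PC=\{\lambda x\mid \lambda\ge0,\ x\in C\}$, and let $[x,y]=(x+S)\cap(y-S)$ be the order interval. For a point $e\in S$ there are three natural conditions:

$$\text{(i)}\ \ \operatorname{cl}\mathbb P[0,e]=S,\qquad \text{(ii)}\ \ \operatorname{cl}\mathbb P[-e,e]=X,\qquad \text{(iii)}\ \ \operatorname{cl}\mathbb P(S-e)=X.$$

Condition (ii) defines the *quasi-interior*, $\operatorname{qi}S$ (Schaefer, 1974). It says that $e$ becomes a core point of the cone after we restrict to a suitable dense subspace, so it is a form of the Slater condition. Condition (iii) defines the *quasi relative interior*, $\operatorname{qri}S$, whose elements are also called nonsupport or almost interior points. Borwein and Lewis (1992) showed that (iii) suffices for duality when there are finitely many linear constraints.

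They also proved, in their Theorem 3.9, that (i)$\Rightarrow$(ii)$\Rightarrow$(iii), and that the three conditions agree for a dual lattice pair. For the lattice cones in their applications, therefore, a quasi relative interior point is a Slater point in a smaller space. We ask how far this remains true without the lattice structure.

Examples separating (ii) from (iii) are known for cones whose span is a proper dense subspace (Krasnosel'skii, Lifshits and Sobolev, 1989, Section 3). Glück and Weber (2020, Section 2) asked whether the two conditions can differ for a *generating* cone, one with $S-S=X$. We show that they can, identify the spaces in which they can, and prove that in separable spaces they differ for most normal generating cones without interior.

The paper is arranged as follows. Section 2 contains preliminaries and two concrete examples. The first, the cone of compact copositive operators, already answers the question. In Section 3 we show that a generating cone without interior can be shrunk very slightly so as to prescribe the order interval below a given nonsupport point. It follows that, for a normal generating cone with nonempty quasi relative interior, the identity $\operatorname{qri}=\operatorname{qi}$ survives all small perturbations exactly when the cone has interior.

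Section 4 contains the principal result. The two notions differ for some closed cone with dense span if and only if $X$ is infinite-dimensional. They differ for some closed generating cone if and only if $X^*$ contains a basic sequence with

$$\Big\|\sum a_n\phi_n\Big\|\le C\Big\|\sum|a_n|\phi_n\Big\|\tag{1.1}$$

for a constant $C$ and all finitely supported real sequences $(a_n)$. In both cases the cone may be taken normal, with a nonsupport point on an extreme ray. The proof does not assume the existence of a separable quotient, which a recent preprint (OpenAI, 2026) reports to be independent of the usual axioms, relative to a measurable cardinal.

Section 5 proves the category theorem in separable spaces. Section 6 constructs cones without quasi-interior points in spaces having a quotient $\ell^r(\Gamma)$ or $c_0(\Gamma)$ with $\Gamma$ uncountable. Section 7 draws consequences for the decomposition problems of Borwein and Lewis.

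Several ideas come from earlier work. Closed convex sets which have empty interior but span the space were constructed by Matoušková and Stegall (1996) in the nonreflexive case, and by Maluta and Yost (2019) from unconditional bases. Section 5 combines the idea behind Poulsen's (1961) simplex with the category method of Klee (1959). Poulsen's set is compact, so it cannot generate an infinite-dimensional Banach space. For general convex sets, condition (i) is the face relative interior of Díaz Millán and Roshchina (2024).

Two questions are not settled here. We do not decide whether (1.1) can be met in the dual of every infinite-dimensional reflexive space, although the construction of Gowers and Maurey (1993) suggests that it cannot. Nor do we determine all the spaces for which the conclusion of Section 6 holds.

## 2. Two notions of interior

Throughout, $X$ is a real Banach space of dimension at least two, with closed unit ball $B$. A *cone* is a nonempty closed convex cone, not necessarily pointed. Its dual cone in $X^*$ is $S^+$. A cone is *normal* if, for some $0<\nu\le1$,

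$$\|x+y\|\ge\nu\|x\|\quad\text{for all }x,y\in S.\tag{2.1}$$

We write $[x,y]_S$ when the cone needs to be specified.

We use the notation $\operatorname{qri}S$ only for cones with dense span, a property implied by (iii). For $e\in S$ we have $\mathbb P(S-e)=S-\mathbb Pe$. By separation, $e\in\operatorname{qri}S$ if and only if $\phi(e)>0$ for all nonzero $\phi\in S^+$.

A nonzero $e\in S$ is *extremal* if $[0,e]=\{te\mid 0\le t\le1\}$. Since $[-e,e]=2[0,e]-e$, an extremal point is never quasi-interior.

We measure the distance $d(S,T)$ between two cones by the Hausdorff distance between $S\cap B$ and $T\cap B$. The following facts are standard.

**Proposition 2.1.** *Let $S$ be a cone.*

(a) *$S$ is generating if and only if $S\cap B-S\cap B$ is a neighbourhood of $0$, if and only if its closure is.*

(b) *$S$ is generating if and only if $S^+$ is normal.*

(c) *If $\operatorname{int}S\ne\emptyset$ then $\operatorname{int}S=\operatorname{qi}S=\operatorname{qri}S$.*

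(d) *If $D$ is closed and convex, $0\le\delta<r$ and $x+rB\subset D+\delta B$, then $x+(r-\delta)B\subset D$. In particular, the cones with nonempty interior form an open set for $d$.*

**Proof.** Part (a) is the Krein–Šmulian theorem on generating cones, and (b) is due to Andô (1962); see Aliprantis and Tourky (2007, Chapter 2). Part (c) follows from Borwein and Lewis (1992, Corollary 2.14), and (d) by comparing support functions. □

The next lemma lets us postpone normality until the end of a construction.

**Lemma 2.2.** *If $0\ne e\in\operatorname{qri}S$, there is a normal cone $S'\subset S$ with $e\in\operatorname{qri}S'$ and $S'-S'=S-S$.*

**Proof.** Choose $\psi\in X^*$ with $\|\psi\|=1$ and $\psi(e)=\|e\|$. The cone $I=\{x\mid\psi(x)\ge\frac12\|x\|\}$ satisfies (2.1) with $\nu=\frac12$, and $e\in\operatorname{int}I$. Put $S'=S\cap I$. Then $\mathbb P(S'-e)=\mathbb P(S-e)$, which gives both assertions. □

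**Example 2.3.** *Let $X$ be the space of compact symmetric operators on $\ell^2$, with the operator norm, and write $q_A(x)=\langle Ax,x\rangle$. The copositive cone*

$$S=\{A\in X\mid q_A(x)\ge0\text{ for all }x\in\ell^2_+\}$$

*is normal and generating. The operator $E$ defined by*

$$q_E(x)=\Big(x_1+x_2-\sum_{j\ge3}\frac{x_j}{j}\Big)^2+\sum_{j\ge3}\frac{x_j^2}{j^4}$$

*belongs to $\operatorname{qri}S$ but not to $\operatorname{qi}S$.*

**Proof.** The cone contains all positive semidefinite elements of $X$, so it is generating. If $A\in[0,A']$, the identity $q_A(x)=2q_A(x^+)+2q_A(x^-)-q_A(|x|)$ gives $\|A\|\le2\|A'\|$. Thus $S$ is normal.

An element of $S^+$ has the form $A\mapsto\operatorname{tr}(YA)$, where the trace class matrix $Y$ is positive semidefinite and has nonnegative entries. Suppose $\operatorname{tr}(YE)=0$. Then $Y_{jj}=0$ for $j\ge3$, so $Y$ vanishes outside its leading $2\times2$ block. It follows that $Y_{11}+2Y_{12}+Y_{22}=0$, and hence $Y=0$. Thus $E\in\operatorname{qri}S$.

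Let $(e_j)$ be the unit vectors. Put $u=e_1-e_2$ and $w_k=e_1+e_2+2ke_k$ for $k\ge3$. The three vectors $w_k$ and $w_k\pm u$ are nonnegative, and $q_E$ equals $4/k^2$ at each. For $A\in[-E,E]$ we therefore have

$$2|q_A(u)|=|q_A(w_k+u)+q_A(w_k-u)-2q_A(w_k)|\le16/k^2 .$$

So $[-E,E]$ lies in the closed hyperplane $\{A\mid q_A(u)=0\}$. □

It is not even sufficient that $X$ be a vector lattice under a closed cone.

**Example 2.4.** *Let $X$ consist of the Lipschitz functions on $\mathbb R$ vanishing at infinity, with norm $\|x\|_\infty+\operatorname{Lip}x$, and let $S$ be the cone of nonnegative functions. Every everywhere positive $e\in X$ belongs to $\operatorname{qri}S$, but $\operatorname{qi}S=\emptyset$.*

**Proof.** Suppose $\phi\in S^+$ and $\phi(e)=0$. Then $\phi$ vanishes on functions of compact support. Given $x\in S$, let $g$ be the even piecewise linear function with

$$g(k)=\sup\{\sqrt{x(t)}\mid |t|\ge k-1\},\qquad k=0,1,\dots$$

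Then $g\in S$ and $g\ge\sqrt x$, so $(x-\varepsilon g)^+$ has compact support for every $\varepsilon>0$. Hence $\phi(x)\le\varepsilon\phi(g)$ for every $\varepsilon>0$, and $\phi=0$.

Now let $e$ be any element of $S$. Choose disjoint intervals $[t_k,t_k+2/k]$, with $t_k\to\infty$, on which $e\le k^{-2}$. Let $x\in X$ consist of tents of height $1/k$ over these intervals. If $|y|\le Me$, then $x-y$ increases by at least $1/k-2M/k^2$ between $t_k$ and $t_k+1/k$. Thus $\|x-y\|\ge1$, and $e\notin\operatorname{qi}S$. □

## 3. Prescribing an order interval

The following construction changes the order interval below a nonsupport point while preserving the span of the cone.

**Theorem 3.1.** *Let $P$ be a cone and $e\in\operatorname{qri}P$. Suppose that*

$$p\in P,\qquad \|p\|\le\tfrac12,\qquad e-tp\notin P\ \text{ for all }t>0.\tag{3.1}$$

*Let $Q$ be any cone containing $e$, and define*

$$S=\{x\in X\mid x-\operatorname{dist}(x,Q)\,p\in P\}.$$

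*Then $S$ is a cone with $P\cap Q\subset S\subset P$, and*

(a) *$S-S=P-P$ and $d(S,P)\le4\|p\|$;*

(b) *$e\in\operatorname{qri}S$;*

(c) *$[0,e]_S=[0,e]_{P\cap Q}$.*

*If $P$ is generating and has empty interior, then (3.1) holds for some $p$ of arbitrarily small norm.*

**Proof.** The function $\rho=\operatorname{dist}(\cdot,Q)$ is continuous and sublinear, with $0\le\rho\le\|\cdot\|$. Hence $S$ is a cone, and the two inclusions hold.

(a) We have $p\in S$, since $\rho(p)\le1$. For $x\in P$, the point $x'=x+2\|x\|p$ satisfies $\rho(x')\le2\|x\|$, so $x'\in S$. Thus $P\subset S-S$. If $\|x\|\le1$, then $x'/\max\{1,\|x'\|\}$ lies within $4\|p\|$ of $x$.

(b) Let $h\in X$, $M=\|h\|+1$ and $0<\varepsilon<1$. Since $P-\mathbb Pe$ is dense, there are $N\ge0$ and $u\in\varepsilon B$ with

$$h+u+Ne-Mp\in P.$$

As $Ne\in Q$, we have $\rho(h+u+Ne)\le\|h+u\|\le M$. Therefore $h+u+Ne\in S$, and $S-\mathbb Pe$ is dense.

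(c) Suppose $x$ and $e-x$ lie in $S$. Adding the defining relations gives $e-(\rho(x)+\rho(e-x))p\in P$. By (3.1), both $x$ and $e-x$ lie in $Q$. The reverse inclusion follows from $P\cap Q\subset S$.

Finally, suppose $P$ is generating and every $p\in P$ satisfies $e-tp\in P$ for some $t>0$. Then $e$ is a core point of $P$, and hence an interior point by Baire's theorem. So if $\operatorname{int}P=\emptyset$, some $p\in P$ has the last property in (3.1), as do its positive multiples. □

The choice $Q=\mathbb Pe$ makes $e$ extremal in $S$.

**Corollary 3.2.** *Let $P$ be a normal generating cone with $\operatorname{qri}P\ne\emptyset$. Then $\operatorname{qri}S=\operatorname{qi}S$ for all normal generating cones $S$ sufficiently near $P$ if and only if $\operatorname{int}P\ne\emptyset$.*

**Proof.** If $P$ has interior, use Proposition 2.1(c) and (d). Otherwise apply Theorem 3.1 with $Q=\mathbb Pe$, noting that subcones of $P$ are normal. □

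The implication (i)$\Rightarrow$(ii) cannot be reversed either.

**Corollary 3.3.** *Let $P$ be a generating cone with empty interior, and $e\in\operatorname{qi}P$. There are generating cones $S\subset P$, arbitrarily near $P$, for which $e$ satisfies* (ii) *but not* (i).

**Proof.** Fix a small $p$ satisfying (3.1), and let $S_0$ be the cone obtained from $Q=\mathbb Pe$. It is generating, so there is an $x\in S_0\setminus\mathbb Re$. Choose $\phi\in X^*$ with $\phi(e)>0>\phi(x)$, and let $S$ be the cone obtained from $Q=\{\phi\ge0\}$.

Then $x\in S_0\subset S$ and $x\notin Q$, whereas $[0,e]_S\subset Q$. So (i) fails. On the other hand,

$$[-e,e]_S=\{h\in[-e,e]_P\mid |\phi(h)|\le\phi(e)\},$$

and this set generates the same subspace as $[-e,e]_P$. □

## 4. Characterization of the spaces

It remains to find cones to which Theorem 3.1 applies. We treat nonreflexive and reflexive spaces separately.

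**Lemma 4.1.** *If $X$ is not reflexive, it contains a generating cone $P$ with $\operatorname{int}P=\emptyset$ and $\operatorname{qri}P\ne\emptyset$.*

**Proof.** Suppose first that $X^*$ contains a weak* null sequence $(\phi_n)$ which is not weakly null. After scaling and passing to a subsequence, we have $\|\phi_n\|\le1$ and $\xi(\phi_n)\ge\delta>0$ for some $\xi\in X^{**}$ of norm one. Then

$$\delta\sum a_n\le\Big\|\sum a_n\phi_n\Big\|\le\sum a_n\quad\text{for all }a\in\ell^1_+ .\tag{4.1}$$

Let $W$ be the set of these sums $\sum a_n\phi_n$. The map $a\mapsto\sum a_n\phi_n$ is the adjoint of an operator from $X$ to $c_0$. Together with (4.1), this shows that $W$ meets each closed ball in a weak* compact set. By the Krein–Šmulian theorem on convex sets, $W$ is weak* closed.

Put $P=\{x\mid\phi_n(x)\ge0\text{ for all }n\}$. The bipolar theorem gives $P^+=W$, which is normal by (4.1). Hence $P$ is generating. If $x+rB\subset P$ with $r>0$, then $\phi_n(x)\ge r\delta$ for all $n$, which is impossible. Finally, choose $s_n\in P\cap B$ with $\phi_n(s_n)>0$. Every nonzero element of $W$ is positive at $\sum2^{-n}s_n$, so this point lies in $\operatorname{qri}P$.

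Now suppose that every weak* null sequence in $X^*$ is weakly null. Take a bounded sequence in $X^*$ with no weakly convergent subsequence. It has no weakly Cauchy subsequence, since such a subsequence would converge weak*, and hence weakly. By Rosenthal's $\ell^1$ theorem, $X^*$ contains a copy of $\ell^1$. By Schur's theorem, no normalized sequence in this copy is weakly null, so none is weak* null.

Hagler and Johnson (1977, Theorem 1) proved that if $X^*$ has an infinite-dimensional closed subspace containing no normalized weak* null sequence, then $X$ contains a copy of $\ell^1$. Every operator from $\ell^1$ to $\ell^2$ is 2-summing, and 2-summing operators extend to any larger Banach space (Diestel, Jarchow and Tonge, 1995, 1.13 and 4.15). Extending a quotient map, we obtain a surjective operator $U:X\to\ell^2$. Since $U$ is open, $P=U^{-1}(\ell^2_+)$ has the required properties. □

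**Lemma 4.2.** *Let $X$ be reflexive, let $(\phi_n)$ be a normalized basic sequence in $X^*$, and put $P=\{x\mid\phi_n(x)\ge0\text{ for all }n\}$. Then there are $e\in\operatorname{qri}P$ and $p$ satisfying* (3.1). *If* (1.1) *holds, then $P$ is generating.*

**Proof.** By reflexivity, $P^+$ is the norm closed convex cone generated by the $\phi_n$. It therefore consists of the convergent series $\sum a_n\phi_n$ with $a_n\ge0$. The coefficient functionals extend to a bounded sequence $(z_n)$ in $X$, with $\phi_m(z_n)=\delta_{mn}$. Take $e=\sum2^{-n}z_n$, and let $p$ be a small positive multiple of $\sum n2^{-n}z_n$. Since $\phi_n(e)>0$ for all $n$, we have $e\in\operatorname{qri}P$. Since $\phi_n(p)/\phi_n(e)\to\infty$, we have (3.1).

Suppose (1.1) holds, and let $0\le a_n\le b_n$ be finitely supported. The sequence $(a_n)$ is a convex combination of sequences $(\pm b_n)$, so $\|\sum a_n\phi_n\|\le C\|\sum b_n\phi_n\|$. Passing to limits shows that $P^+$ is normal. Thus $P$ is generating. □

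We can now prove the principal result.

**Theorem 4.3.** *For a real Banach space $X$ of dimension at least two, the following are equivalent:*

(a) *some generating cone $S$ has $\operatorname{qri}S\ne\operatorname{qi}S$;*

(b) *some normal generating cone $S$ has an extremal point in $\operatorname{qri}S$;*

(c) *some generating cone has empty interior;*

(d) *$X^*$ contains a basic sequence satisfying* (1.1).

*These conditions hold if $X$ is not reflexive, or if $X^*$ contains an unconditional basic sequence.*

**Proof.** The implication (b)$\Rightarrow$(a) is immediate, and (a)$\Rightarrow$(c) follows from Proposition 2.1(c).

(c)$\Rightarrow$(d). Let $S$ be generating with empty interior. We claim that $0$ lies in the weak* closure of $\Sigma=\{\phi\in S^+\mid\|\phi\|=1\}$.

Given $h_1,\dots,h_m\in X$ and $\varepsilon>0$, write $h_i=s_i-s_i'$ with $s_i,s_i'\in S$, and put $s=\sum(s_i+s_i')$. Choose $y\notin S$ with $\|y-s\|<\varepsilon$. Separation gives $\phi\in\Sigma$ with $\phi(y)<0$. Then $|\phi(h_i)|\le\phi(s)<\varepsilon$ for each $i$, proving the claim.

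A set of unit vectors in $X^*$ with $0$ in its weak* closure contains a basic sequence (Albiac and Kalton, 2006, Theorem 1.5.2). Let $(\phi_n)$ be such a sequence in $\Sigma$. By Proposition 2.1(a), there is an $M$ such that each $h\in B$ equals $s-s'$ for some $s,s'\in S\cap MB$. Then

$$\Big|\sum a_n\phi_n(h)\Big|\le\sum|a_n|\phi_n(s+s')\le2M\Big\|\sum|a_n|\phi_n\Big\|,$$

which gives (1.1).

(d)$\Rightarrow$(b). Normalizing a sequence does not affect (1.1). Use Lemma 4.1 if $X$ is not reflexive, and Lemma 4.2 if it is. In either case we obtain a generating cone $P$, a point $e\in\operatorname{qri}P$ and a $p$ satisfying (3.1). Here $e\ne0$, because $P\ne X$. Apply Theorem 3.1 with $Q=\mathbb Pe$, and then Lemma 2.2. The point $e$ remains extremal in the smaller cone.

For the last assertion, Lemma 4.1 gives (c) in the first case, and (d) is clear in the second. □

In particular, the theorem applies to the underlying space of every infinite-dimensional Banach lattice, whose dual contains an infinite disjoint sequence. If we ask only for a dense span, no condition on the space is needed.

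**Corollary 4.4.** *$X$ is infinite-dimensional if and only if some cone with dense span has $\operatorname{qri}S\ne\operatorname{qi}S$. The cone may then be taken normal, with an extremal point in $\operatorname{qri}S$.*

**Proof.** In finite dimensions a cone with dense span has interior. The nonreflexive case is covered by Theorem 4.3. In the infinite-dimensional reflexive case, apply Lemma 4.2 to any normalized basic sequence in $X^*$, followed by Theorem 3.1 and Lemma 2.2. □

## 5. Typical cones

We now show that extremal nonsupport points need not be specially arranged. Let $\mathcal N$ be the family of normal generating cones in $X$ with empty interior, with the metric $d$. When $X$ is a Hilbert space, let $\mathcal D$ be the family of cones with empty interior satisfying $S=S^+$. Self-dual cones are normal and generating, so $\mathcal D\subset\mathcal N$.

**Lemma 5.1.** *Normality and generation are open conditions on cones, and the constant in* (2.1) *can be chosen locally uniformly. The spaces $\mathcal N$ and $\mathcal D$ are completely metrizable.*

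**Proof.** A Hausdorff limit of sets $S_k\cap B$ is closed and convex, contains $0$, and contains $x/\|x\|$ whenever it contains $x\ne0$. It is therefore the intersection of a cone with $B$. Thus the space of all cones is complete.

Suppose $d(S,T)<\delta$ and $S$ satisfies (2.1). If $x,y\in T$ and $\max\{\|x\|,\|y\|\}=1$, approximation from $S$ gives $\|x+y\|\ge\nu-3\delta$. This proves the assertions about normality. Openness of generation follows from Proposition 2.1(a) and (d). Empty interior is a closed condition, so $\mathcal N$ is a $G_\delta$ set.

In a Hilbert space, Moreau's decomposition shows that $S$ is self-dual exactly when

$$\operatorname{dist}(x,S)=\sup\{-\langle x,s\rangle\mid s\in S\cap B\}\quad\text{for all }x.\tag{5.1}$$

This identity passes to limits, so $\mathcal D$ is closed. □

**Lemma 5.2.** *Let $\mathcal F$ be $\mathcal N$ or $\mathcal D$. Given $S\in\mathcal F$, $0\ne x\in S$ and $\varepsilon>0$, there are $T\in\mathcal F$ and $v\in X$ with*

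$$\|v-x\|<\varepsilon,\qquad d(S,T)<\varepsilon,\qquad \pm v\notin S,\qquad v\in T\subset S+\mathbb Pv.$$

**Proof.** We may assume $\|x\|=1$. Let $\nu$ be as in (2.1), and choose $v\notin S$ with $\eta=\|v-x\|<\nu/2$ as small as we wish. By (2.1), $-v\notin S$. For $s\in S$ and $\alpha\ge0$,

$$\|s+\alpha v\|\ge\|s+\alpha x\|-\alpha\eta\ge\alpha\nu/2 .\tag{5.2}$$

Hence $S_1=S+\mathbb Pv$ is closed, and each point of $S_1\cap B$ lies within $2\eta/\nu$ of $S$. In particular $d(S,S_1)\le4\eta/\nu$.

The cone $S_1$ has empty interior. Indeed, write $v=s_1-s_2$ with $s_1,s_2\in S$. By (5.2), a ball in $S_1$ would lie in $S+\{\alpha v\mid0\le\alpha\le a\}$ for some $a$, and hence in $S-as_2$. For $\mathcal F=\mathcal N$ we may therefore take $T=S_1$, by Lemma 5.1.

For $\mathcal F=\mathcal D$ we use a maximality argument (cf. Barker and Foran, 1976). Put $H=\{s\in S\mid\langle s,v\rangle\ge0\}$. All inner products between elements of $H\cup\{v\}$ are nonnegative. Let $T$ be a maximal set with this property containing $H\cup\{v\}$. Maximality gives $T=T^+$, and so

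$$v\in T\subset H^+=\operatorname{cl}(S+\mathbb Pv)=S_1 .$$

Thus $T\in\mathcal D$. Projection onto a cone does not increase norms. By (5.1), both one-sided distances between $S\cap B$ and $T\cap B$ therefore equal

$$\sup\{-\langle s,t\rangle\mid s\in S\cap B,\ t\in T\cap B\}.$$

Since $T\subset S_1$, we obtain $d(S,T)\le2\eta/\nu$. □

For a normal cone $T$ and $0\ne x\in T$, define

$$w(T,x)=\sup\{\operatorname{dist}(y,\mathbb Rx)\mid y\in[0,x]_T\}.$$

This vanishes exactly when $x$ is extremal.

**Lemma 5.3.** *Let $S,T,v$ be as in Lemma 5.2. If $T_k\to T$ in $\mathcal N$, $x_k\in T_k$ and $x_k\to v$, then $w(T_k,x_k)\to0$.*

**Proof.** Take $y_k\in[0,x_k]_{T_k}$. By Lemma 5.1, the sequences $y_k$ and $x_k-y_k$ are bounded, so their distances from $T$ tend to zero. Hence

$$y_k=s_k+\alpha_kv+o(1),\qquad x_k-y_k=s_k'+\alpha_k'v+o(1),$$

with $s_k,s_k'\in S$ and $\alpha_k,\alpha_k'\ge0$. Adding gives

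$$(1-\alpha_k-\alpha_k')v=s_k+s_k'+o(1).$$

Both $v$ and $-v$ have positive distance from $S$, so $\alpha_k+\alpha_k'\to1$. Thus $s_k+s_k'\to0$, and $s_k\to0$ by normality. It follows that $y_k-\alpha_kx_k\to0$. □

**Theorem 5.4.** *Let $X$ be separable, and let $\mathcal F$ be $\mathcal N$ or, in a Hilbert space, $\mathcal D$. For a residual set of $T\in\mathcal F$, the extremal points belonging to $\operatorname{qri}T$ form a residual subset of $T$. For these cones $\operatorname{qri}T$ is residual in $T$, while $\operatorname{qi}T$ is meagre in $T$.*

**Proof.** In the space of pairs $\{(T,x)\mid T\in\mathcal F,\ 0\ne x\in T\}$, let $\Omega_k$ be the interior of $\{w<1/k\}$. For $U$ in a countable base of $X\setminus\{0\}$, put

$$O_U=\{T\in\mathcal F\mid T\cap U\ne\emptyset\},\qquad O_{U,k}=\{T\in\mathcal F\mid(T,x)\in\Omega_k\text{ for some }x\in U\}.$$

Both sets are open: if $T_j\to T$, then each point of $T$ is a limit of points of $T_j$. By Lemmas 5.2 and 5.3, $O_{U,k}$ is dense in $O_U$. Thus $O_U\setminus O_{U,k}$ is nowhere dense.

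Let $T$ lie outside these countably many sets. For each $k$, the set $\{x\mid(T,x)\in\Omega_k\}$ is open and dense in $T$. The intersection over $k$ consists of extremal points.

It remains to see that $\operatorname{qri}T$ is a dense $G_\delta$ in $T$, a fact due to Phelps (1972). It is nonempty and dense by Borwein and Lewis (1992, Theorem 2.19 and Proposition 2.12). Fix $e\in\operatorname{qri}T$. Then $T\setminus\operatorname{qri}T$ is the union over $k$ of the sets

$$\{x\in T\mid \phi(x)=0\text{ for some }\phi\in T^+\text{ with }\|\phi\|\le1,\ \phi(e)\ge1/k\},$$

which are closed by weak* compactness. □

For example, the positive cone of $L^2[0,1]$ is a limit of self-dual cones in each of which the extremal nonsupport points are dense.

## 6. Cones without quasi-interior points

In a separable space, every cone with dense span has quasi-interior points: take $\sum2^{-k}s_k$, with $(s_k)$ dense in $S\cap B$. Example 2.4 shows that this can fail in a nonseparable space, even when nonsupport points exist. The same failure occurs in the familiar spaces.

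**Theorem 6.1.** *Suppose $X$ has a quotient isomorphic to $c_0(\Gamma)$ or $\ell^r(\Gamma)$, where $\Gamma$ is uncountable and $1\le r<\infty$. Then $X$ contains a normal generating cone $S$ with $\operatorname{qri}S\ne\emptyset$ and $\operatorname{qi}S=\emptyset$.*

**Proof.** Let $Y$ be $c_0$ or $\ell^r$, respectively. By Theorem 4.3, $\mathbb R\times Y$ contains a normal generating cone $S_0$ with an extremal point in $\operatorname{qri}S_0$. After applying an automorphism, we may assume that this point is $(1,0)$. Notice that $(t,y)\in S_0$ implies $(t',y)\in S_0$ for all $t'\ge t$.

Let $Z$ be the product of $\mathbb R$ with the $c_0$-sum or $\ell^r$-sum of $\Gamma$ copies of $Y$. It is isomorphic to the given quotient. Define

$$P=\{(t,(y_\gamma))\in Z\mid(t,y_\gamma)\in S_0\text{ for all }\gamma\},\qquad e=(1,0)\in P.$$

We first check that $P$ is generating. By Proposition 2.1(a), there is an $M$ such that each $(0,y_\gamma)$ is a difference $(t_\gamma,y_\gamma')-(t_\gamma,y_\gamma'')$ of elements of $S_0$, with $|t_\gamma|$, $\|y_\gamma'\|$ and $\|y_\gamma''\|$ at most $M\|y_\gamma\|$. With $t=\sup|t_\gamma|$, both $(t,(y_\gamma'))$ and $(t,(y_\gamma''))$ lie in $P$. Since also $e\in P$, it follows that $P-P=Z$.

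The projection $D$ of $S_0$ onto $Y$ is dense, because $S_0-\mathbb P(1,0)$ is dense. The set $P-\mathbb Pe$ contains every $(t,(y_\gamma))$ with finitely many nonzero $y_\gamma$, all in $D$. Thus $e\in\operatorname{qri}P$.

Now let $z=(t,(y_\gamma))\in P$ and $(\tau,(h_\gamma))\in[0,z]_P$. Whenever $y_\gamma=0$, the point $(\tau,h_\gamma)$ lies in $[0,(t,0)]_{S_0}$, so $h_\gamma=0$. Only countably many $y_\gamma$ are nonzero. Hence $[-z,z]_P$ is separable, and $\operatorname{qi}P=\emptyset$.

Let $U:X\to Z$ be a surjective operator. The cone $U^{-1}(P)$ is generating, and its quasi relative interior contains $U^{-1}(e)$. It has no quasi-interior point, because $U$ maps $[-x,x]$ into $[-Ux,Ux]_P$. Lemma 2.2 completes the proof, since passing to a subcone can only shrink order intervals. □

The theorem covers all nonseparable Hilbert spaces, and also the space of measures $M[0,1]$, which projects onto its atomic part.

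## 7. Decomposition problems

One of the two main models of Borwein and Lewis involves decompositions of a fixed positive vector. Its simplest case is

$$\sup\{c(x_1)\mid x_1+x_2=e,\ x_1,x_2\in S\},\tag{7.1}$$

where $c\in X^*$. Denote the feasible set by $F(e)$. A *Lagrange multiplier* is a $y\in S^+$ such that $y-c\in S^+$ and $y(e)$ equals the value of (7.1).

In a Banach lattice, $c^+$ is always a multiplier. Moreover, $(x_1,x_2)\in\operatorname{qri}F(e)$ then implies $\operatorname{cl}\mathbb P[0,x_i]=\operatorname{cl}\mathbb P[0,e]$ for $i=1,2$ (Borwein and Lewis, 1992, Theorem 3.12). Both facts are lost for the cones of Theorem 5.4.

**Corollary 7.1.** *Suppose $e\in\operatorname{qri}S$ is extremal.*

(a) *The constraint map in* (7.1) *is surjective, and $(e/2,e/2)$ is a feasible point of $\operatorname{qri}(S\times S)$. Nevertheless, a multiplier exists only if $c\in S^+\cup(-S^+)$.*

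(b) *If $X$ is separable, there is a $u\in S$ with $(e,u)\in\operatorname{qri}F(e+u)$ and $\operatorname{cl}\mathbb P[0,e]\ne\operatorname{cl}\mathbb P[0,e+u]$.*

**Proof.** (a) The first assertion is clear. The value of (7.1) is $\max\{c(e),0\}$, so a multiplier satisfies $y(e)=0$ or $(y-c)(e)=0$. Since $e\in\operatorname{qri}S$, this forces $y=0$ or $y=c$.

(b) Let $(s_k)$ be dense in $S\cap B$, and put $u=\sum2^{-k}s_k$. Then $\operatorname{cl}\mathbb P[0,e+u]=S$, whereas $\mathbb P[0,e]$ is a ray. For $N>0$ and $0<t\le\min\{1,2^{-k}/N\}$ we have

$$e+t(Ns_k-e)\in[0,e+u].$$

Thus $\operatorname{cl}\mathbb P([0,e+u]-e)$ contains $S-e$, and so equals $X$. The map $x\mapsto(x,e+u-x)$ is an affine homeomorphism of $X$ onto a closed affine subspace of $X^2$. It takes $[0,e+u]$ onto $F(e+u)$ and $e$ to $(e,u)$, which gives the result. □

With finitely many constraints, such a point $e$ still satisfies the constraint qualification of Borwein and Lewis (1992, Corollary 4.8) whenever it is feasible. Yet the only subspace in which $e$ is a core point of the restricted cone is the line $\mathbb Re$.
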